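# Tight Trade-offs for Indexing Biharmonic Distance in Few Rounds or Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

The *biharmonic distance* (BD) is used to measure edge centrality and network coherence, but the usual algorithms for it need random access to the network. We determine the cost of building an index that answers all BD queries with relative error, when the edges are spread over several machines or arrive in an insertion-only stream. The input is any connected, simple, unweighted graph on $n$ nodes, and no spectral gap is assumed.

For every $p\ge1$, constant relative error in $p$ rounds (or passes) costs $n^{1+1/(p+1)}$ bits of communication per machine (or of memory), up to polylogarithmic factors. For $p\ge2$ and $n^{-1/(2p)}\le\epsilon\le1/2$, relative error $\epsilon$ costs $n(n/\epsilon^2)^{1/(p+1)}$ bits, up to the same factors. The lower bounds are unconditional. In particular, near-linear cost takes $\Theta(\log n/\log\log n)$ rounds for BD, whereas one round suffices for resistance distance.

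## 1 Introduction

Distances derived from the graph Laplacian take every path between two nodes into account. The best known is the resistance distance. The biharmonic distance, due to Lipman et al. [2], uses the square of the Laplacian and is more sensitive to global structure. It ranks edges by importance [3, 5] and describes the coherence of noisy consensus networks [4].

Liu, Zehmakan and Zhang [1] gave local algorithms that estimate BD with additive error on rapidly mixing graphs. They named relative error and distributed computation as directions for further work. We address the two together, on graphs with arbitrary mixing time.

For resistance distance the task is easy. Each machine sends a spectral sparsifier of its edges, and the union preserves all resistances. We show that no such protocol exists for BD, and we find exactly how much each further round helps. Our contributions are the following.

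- We give a polynomial-time algorithm, `Refine`, that builds an index with relative error $\epsilon\in[1/n,1/2]$ in $p$ rounds or passes. Its cost is $\tilde O(n(n/\epsilon^2)^{1/(p+1)}+n/\epsilon^2)$ (Theorem 5.3).
- We prove that a factor-$\alpha$ index costs $\tilde\Omega(n(n/\alpha)^{1/(p+1)})$ for $1\le\alpha\le n^{1/(p+2)}$, even if only adjacent pairs are queried (Theorem 6.4). At constant accuracy, the optimal exponents for $p=1,2,3,\dots$ are therefore $3/2,\,4/3,\,5/4,\dots$
- We prove that the dependence of `Refine` on $\epsilon$ is also optimal when $p\ge2$ and $\epsilon\ge n^{-1/(2p)}$ (Theorem 6.5).
- At constant accuracy, we show that one pair known in advance costs only $\tilde O(n^{1+1/(2p)})$ (Corollary 5.4). For each fixed $p\ge2$, this is polynomially less than the cost of an index.

## 2 Preliminary

### 2.1 Notations

Throughout, $\mathcal G=(V,E)$ is a connected, simple, unweighted graph with Laplacian $L$, and $n=|V|$ is sufficiently large. Logarithms are binary. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$ whose exponents and constants do not depend on $p$.

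Let $b_{st}=e_s-e_t$. For an edge $e=uv$, write $b_e=b_{uv}$ and $z(e)=z_u-z_v$. Put $\|z\|_L=(z^\top Lz)^{1/2}$, and use the same symbol for the induced operator norm on $\mathbf 1^\perp$.

The resistance distance $R(s,t)=b_{st}^\top L^\dagger b_{st}$ is a metric, and it equals $\max_z(z_s-z_t)^2/\|z\|_L^2$. For $s\ne t$ it lies in $[2/n,n]$. A solution of $Lx=b_{st}$ is a *potential* of the unit current from $s$ to $t$. By the maximum principle, its entries lie in an interval of length $R(s,t)$. *Reciprocity* refers to the symmetry of $L^\dagger$.

### 2.2 Problem Definition

As in [1], we use the name BD for the squared distance.

**Definition 2.1 (Pairwise BD).** For distinct $s,t\in V$ and any solution $x$ of $Lx=b_{st}$,
$$\beta(s,t)=\|L^\dagger b_{st}\|^2=\min_c\|x-c\mathbf 1\|^2 .$$

Since $\|L\|\le n$, we have $\beta(s,t)\ge2/n^2$.

**Problem 1 (BD index).** Build a data structure that returns estimates $\beta'(s,t)$ without further access to $\mathcal G$. An *$\epsilon$-index* must satisfy $|\beta'-\beta|\le\epsilon\beta$. A *factor-$\alpha$ index* must satisfy $\beta\le\beta'\le\alpha\beta$. The guarantee must hold for all pairs simultaneously with probability at least $2/3$.

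An $\epsilon$-index also gives every nodal BD $\sum_t\beta(s,t)$ with relative error $\epsilon$. All our results hold in both of the following models.

- **Distributed.** The edges are partitioned among two or more machines. In each of $p$ rounds, a coordinator sends messages to the machines, which reply simultaneously. The coordinator then outputs the index. The *cost* is the largest total number of bits sent and received by one machine.
- **Streaming.** The edges are listed in arbitrary order, and the list is read $p$ times. The *cost* is the number of bits of memory, including the index.

### 2.3 Existing Algorithms

The random projection index [3, 4] adapts the method of Spielman and Srivastava [8]. It stores $y=L^\dagger g$ for several random sign vectors $g$, and uses $\mathbb E(y_s-y_t)^2=\beta(s,t)$.

The vectors $y$ can be computed by iterative refinement with a sparsifier as preconditioner, as in streaming Laplacian solvers [11]. Solving to inverse polynomial error in $\|\cdot\|_L$ gives a constant-accuracy index at cost $\tilde O(n^{1+O(1/p)})$. The optimal exponent requires a finer measure of error, which we introduce next.

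## 3 A Local Energy Bound

For a node $v$ and an edge $e=uu'$, let $r_v(e)=\max\{R(v,u),R(v,u')\}$. Define the *energy near $v$* by
$$Q_v(z)=\sum_{e\in E}\frac{z(e)^2}{r_v(e)} .$$
We show that a current between two close nodes creates little energy near a remote node.

**Lemma 3.1.** Let $a\ne a'$, $\psi=L^\dagger b_{aa'}$ and $r=\max\{R(v,a),R(v,a')\}$. For every node $u$,
$$|\psi_u-\psi_v|\le 8R(u,v)R(a,a')/r .$$

*Proof.* Assume $u\ne v$, and put $\rho=R(u,v)$ and $\rho'=R(a,a')$. The maximum principle and reciprocity give $|\psi_u-\psi_v|\le\min\{\rho,\rho'\}$. This proves the claim if $r\le8\max\{\rho,\rho'\}$.

Otherwise, all four resistances between $\{u,v\}$ and $\{a,a'\}$ are at least $3r/4$. Pass to the Schur complement on these four nodes, which preserves their potentials and resistances. The conductances from $u$ to $a$ and to $a'$ are each at most $4/(3r)$. The total conductance at $u$ is at least $1/\rho$, so the conductance of $uv$ is at least $1/\rho-8/(3r)\ge2/(3\rho)$.

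The net current entering $u$ from $\{a,a'\}$ has absolute value at most $8\rho'/(3r)$, and it leaves through $uv$. Hence $|\psi_u-\psi_v|\le4\rho\rho'/r$. ∎

**Lemma 3.2.** Let $\lambda=100\log n$. In the notation of Lemma 3.1, $Q_v(\psi)\le\lambda R(a,a')/r$. For uniform $g\in\{\pm1\}^n$, we have $\mathbb E\,Q_v(L^\dagger g)\le2\lambda n$.

*Proof.* The edges that cross a given level of $\psi$ all carry current in the same direction, so their values $|\psi(e)|$ sum to at most one. Integrate this over the levels in an interval $I$. It follows that the edges with both end potentials in $I$ satisfy $\sum\psi(e)^2\le|I|$.

Let $\rho$ be a power of two. By Lemma 3.1, the edges with $\rho/2<r_v(e)\le\rho$ have their end potentials in an interval of length $16\rho R(a,a')/r$. They contribute at most $32R(a,a')/r$ to $Q_v(\psi)$. At most $2\log n+1$ values of $\rho$ occur, which proves the first claim.

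Since $R(a,a')\le2r$, we always have $Q_v(\psi)\le2\lambda$. Now $L^\dagger e_a=\frac1n\sum_{a'}L^\dagger b_{aa'}$, so convexity gives $Q_v(L^\dagger e_a)\le2\lambda$. Finally, $\mathbb E\,Q_v(L^\dagger g)=\sum_aQ_v(L^\dagger e_a)$. ∎

## 4 Sketching by Halving Trails

Our sketch keeps alternate edges of short trails inside expanders. This construction follows Chu et al. [14]. What we need from it is a variance bound in terms of $Q_v$. Fix an integer parameter $d$.

**Lemma 4.1.** There are $\gamma=\Omega(1/\log^2n)$ and $\ell=O(\log n)$ with the following properties.

(a) Every simple graph on $V$ with $4nd$ edges has a nonempty subgraph $X$, called a *piece*, of minimum degree at least $d$, such that every vector $z$ satisfies
$$\min_c\sum_{v\in V(X)}(z_v-c)^2\le\frac1{\gamma d}\sum_{e\in E(X)}z(e)^2. \tag{1}$$

(b) The edges of $X$ can be partitioned into trails of length at most $\ell$. Each trail is either open, or closed and of even length. Each node is an end of at most six open trails.

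Both can be found deterministically in polynomial time and $\tilde O(nd)$ space.

The proof uses standard arguments and appears in Appendix A.

**Algorithm 1: `Sketch`$(d)$**

1. Keep buffers $B_0,B_1,\dots$, where edges in $B_j$ have weight $2^j$. Insert each input edge into $B_0$.
2. Whenever a buffer $B_j$ holds $4nd$ edges, remove a piece from it and split the piece into trails.
3. For each trail, toss a fair coin to select its odd-numbered or its even-numbered edges. Insert these into $B_{j+1}$ and discard the others.
4. At the end, return the Laplacian $H$ of the weighted edges in all buffers.

In the distributed model, each machine runs `Sketch` on its own edges, and $H$ is the sum of the results.

A piece has at most $3|V(X)|\le6|E(X)|/d$ open trails. For $d\ge12$, it therefore passes on at most $3/4$ of its edges. So there are $h=O(\log n)$ levels, and the cost is $\tilde O(nd)$.

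**Lemma 4.2.** There is $\Lambda=\log^{O(1)}n$ such that the following holds for $0<\delta\le1$ and $d\ge\Lambda/\delta^2$. There is a symmetric matrix $\Delta$, determined by the coins, such that with probability at least $1-n^{-10}$,
$$H-L=\Delta\quad\text{and}\quad-\delta L\preceq\Delta\preceq\delta L. \tag{2}$$
Moreover, all fixed vectors $x,z$ satisfy
$$\mathbb E(x^\top\Delta z)^2\le\frac{\delta^2}{\lambda}\sum_{e\in E}\frac{x(e)^2z(e)^2}{R(e)}, \tag{3}$$
$$\mathbb E(x^\top\Delta z)^2\le\frac{\delta^4}{2\lambda}\sum_{u\in V}x_u^2\,Q_u(z). \tag{4}$$

*Proof.* An edge reaches level $j$ with probability at most $2^{-j}$. Let $H_j$ be the Laplacian of the edges that reach level $j$, with weight $2^j$, together with the final contents of the lower buffers. Then $H_0=L$ and $H_h=H$.

The coins below level $j$ determine $H_j$, the pieces of level $j$, and their trails. These pieces are edge-disjoint. For a trail $c=(f_1,f_2,\dots)$ of level $j$, put $\Delta_c=2^j\sum_t(-1)^tb_{f_t}b_{f_t}^\top$. Then $H_{j+1}-H_j=\sum_c\xi_c\Delta_c$ with fresh independent signs $\xi_c$.

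Call level $j$ *good* if $H_j\preceq2L$. Let $\Delta$ be the sum of $H_{j+1}-H_j$ over the good levels. If $u,v$ lie in one piece $X$ of a good level $j$, then (1) gives
$$(z_u-z_v)^2\le\frac2{\gamma d}\sum_{e\in E(X)}z(e)^2\le\frac{4}{2^j\gamma d}\|z\|_L^2 .$$
Therefore
$$2^jR(u,v)\le\sigma:=4/(\gamma d). \tag{5}$$

*Proof of (2).* Let $L_c$ be the weighted Laplacian of $c$, and let a tilde denote conjugation by $L^{\dagger/2}$. On a good level, (5) gives $\|\tilde L_c\|\le\ell\sigma$. Since $-L_c\preceq\Delta_c\preceq L_c$, we get $\tilde\Delta_c^2\preceq\ell\sigma\tilde L_c$, and hence $\|\sum_c\tilde\Delta_c^2\|\le2\ell\sigma$.

For fixed symmetric $n\times n$ matrices $N_c$, Tropp [16] shows that
$$\Pr\Big[\big\|\textstyle\sum_c\xi_cN_c\big\|\ge t\Big]\le2n\exp\Big(-t^2\big/\big(2\|\textstyle\sum_cN_c^2\|\big)\Big).$$
Thus, with probability at least $1-n^{-10}$, every good level contributes norm $O(\sqrt{\ell\sigma\log n})\le\delta/h$ to $\tilde\Delta$. By induction all levels are then good, and (2) follows.

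*Proof of (3).* The signed terms are martingale differences. Hence $\mathbb E(x^\top\Delta z)^2=\mathbb E\sum_c(x^\top\Delta_cz)^2$, where $c$ ranges over the trails of good levels. By Cauchy–Schwarz and (5),
$$(x^\top\Delta_cz)^2\le\ell\sigma\,2^j\sum_{e\in c}\frac{x(e)^2z(e)^2}{R(e)} .$$
The factor $2^j$ cancels against the probability of reaching level $j$. This gives (3) with coefficient $h\ell\sigma=\tilde O(1/d)$.

*Proof of (4).* On a piece $X$, subtract from $z$ the minimizing constant in (1), and call the result $z'$. This does not change $\Delta_cz$. Expand $x^\top\Delta_cz'$ along the trail. The terms $x_uz'_u$ cancel between consecutive edges, except at the ends of an open trail. At most $2\ell+2$ terms remain.

Over all trails of $X$, a term $x_uz'_v$ with $u\ne v$ occurs at most once, because the graph is simple. A term $x_uz'_u$ remains at most six times. So (1) yields
$$\sum_{c\subseteq X}(x^\top\Delta_cz)^2\le\frac{6(2\ell+2)4^j}{\gamma d}\sum_{u\in V(X)}x_u^2\sum_{e\in E(X)}z(e)^2 .$$
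By (5), every pair $u,e$ in this sum has $2^j\le\sigma/r_u(e)$. Sum over the edge-disjoint pieces and take expectations as before. This gives (4) with coefficient $6(2\ell+2)h\sigma/(\gamma d)=\tilde O(1/d^2)$.

Both coefficients are small enough once $\Lambda$ is a sufficiently large power of $\log n$. ∎

## 5 The Refine Algorithm

### 5.1 The Error of a Chain of Sketches

The next lemma explains the exponent $1/(p+1)$. Each independent sketch reduces the error by a factor $\delta$, and the sketch next to the query gains one more factor $\delta$.

**Lemma 5.1.** Let $k\ge1$. Let $\Delta_1,\dots,\Delta_k$ be independent matrices as in Lemma 4.2, and let $g$ be an independent uniform sign vector. Then
$$\mathbb E\big(b_{st}^\top L^\dagger\Delta_k\cdots L^\dagger\Delta_1L^\dagger g\big)^2\le n\,\delta^{2k+2}\,\beta(s,t).$$

*Proof.* Fix $z$ and apply (3) with $x=L^\dagger b_e$ for each edge $e$. By reciprocity and Lemma 3.2,
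$$\mathbb E\,Q_v(L^\dagger\Delta z)\le\frac{\delta^2}\lambda\sum_{f\in E}\frac{z(f)^2}{R(f)}\,Q_v(L^\dagger b_f)\le\delta^2Q_v(z).$$
Hence $z=L^\dagger\Delta_{k-1}\cdots L^\dagger\Delta_1L^\dagger g$ satisfies $\mathbb E\,Q_v(z)\le2\lambda n\delta^{2k-2}$ for every $v$. Now apply (4) to $\Delta_k$ with $x=L^\dagger b_{st}$. ∎

### 5.2 Removing the Inversion Bias

Lemma 5.1 needs independent factors, whereas the expansion of $H^\dagger$ repeats the same $\Delta$. We avoid this by averaging a Neumann series over all orderings of several sketches. Given sketches $M,H_1,\dots,H_J$, define
$$T_i=I-M^\dagger H_i,\qquad Z=\frac1{J!}\sum_{\pi}\sum_{a=0}^JT_{\pi(1)}\cdots T_{\pi(a)}M^\dagger, \tag{6}$$
where $\pi$ ranges over the permutations of $\{1,\dots,J\}$. Transposing a term reverses its ordering, so $Z$ is symmetric. For the analysis, define
$$W=\sum_{k=1}^J(-1)^{k+1}\operatorname*{avg}_{i_1,\dots,i_k\ \text{distinct}}L^\dagger\Delta_{i_1}\cdots L^\dagger\Delta_{i_k}.$$

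**Lemma 5.2.** Suppose that all the sketches satisfy (2) with $\delta\le1/16$. Then $I-ZL=W+F$ on $\mathbf 1^\perp$, where $\|W\|_L\le2\delta$ and $\|F\|_L\le4(4\delta)^{J+1}$.

*Proof.* The bound on $W$ follows from $\|L^\dagger\Delta_i\|_L\le\delta$.

Let $T=I-M^\dagger L$, so that $T_i=T-M^\dagger\Delta_i$. Both summands have $L$-norm at most $2\delta$, and $\|M^\dagger L\|_L\le2$. Expand the products in (6). Any $k$ fixed positions of a random permutation hold a uniform tuple of distinct indices. Therefore
$$ZL=\sum_{k=0}^J(-1)^k\operatorname*{avg}_{i_1,\dots,i_k\ \text{distinct}}\ \sum_{a_0+\dots+a_k\le J-k}T^{a_0}M^\dagger\Delta_{i_1}T^{a_1}M^\dagger\cdots\Delta_{i_k}T^{a_k}M^\dagger L .$$
Since $\sum_{a\ge0}T^aM^\dagger=L^\dagger$, dropping the restriction on $a_0,\dots,a_k$ turns the right side into $I-W$. For each $a>J$, this adds at most $2^a$ averaged words of length $a$, each of norm at most $2(2\delta)^a$. Summing over $a$ bounds $F$. ∎

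### 5.3 Full Description of the Algorithm

**Algorithm 2: `Refine`$(p,\epsilon)$**

1. Set $\delta=\frac1{16}\big(\epsilon/(100\sqrt n)\big)^{1/(p+1)}$, $d=\lceil\Lambda/\delta^2\rceil$ and $J=8(p+1)$.
2. In round 1, run $pJ+1$ independent copies of `Sketch`$(d)$. Use one as $M$. Split the others into $p$ groups, which define $Z_1,\dots,Z_p$ by (6).
3. Draw $\lceil1000/\epsilon^2\rceil$ uniform sign vectors $g$. For each of them, set $y_0=0$ and $y_1=Z_1g$.
4. In round $j=2,\dots,p$, compute $Ly_{j-1}$ and set $y_j=y_{j-1}+Z_j(g-Ly_{j-1})$.
5. Store the vectors $y_p$. The estimate for $(s,t)$ is the average of $(b_{st}^\top y_p)^2$ over the vectors $g$.

We run $O(\log n)$ independent copies in parallel and answer with the median.

**Theorem 5.3.** For $p\ge1$ and $1/n\le\epsilon\le1/2$, an $\epsilon$-index can be built in at most $p$ rounds or passes, in polynomial time, at cost
$$\tilde O\big(n(n/\epsilon^2)^{1/(p+1)}+n/\epsilon^2\big).$$
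The index stores $O(\epsilon^{-2}\log n)$ numbers per node and answers a query in $O(\epsilon^{-2}\log n)$ time.

*Proof.* We may assume $p\le\lceil\log n/\log\log n\rceil$, because the first term is already $\tilde O(n)$ there.

*Accuracy.* Fix $s,t$, and write $b=b_{st}$, $\beta=\beta(s,t)$ and $y=L^\dagger g$. The iteration gives
$$y-y_p=(I-Z_pL)\cdots(I-Z_1L)\,y. \tag{7}$$
Suppose that every sketch satisfies (2). By Lemma 5.2, the product in (7) differs from $W_p\cdots W_1$ by an operator of $L$-norm at most $4p(4\delta)^{J+1}\le\epsilon n^{-4}/100$. Also $\|y\|_L^2\le n\operatorname{Tr}L^\dagger\le n^3$, and $|b^\top z|\le\sqrt n\,\|z\|_L$ for every $z$. So this difference changes $b^\top(y-y_p)$ by at most $\epsilon\sqrt\beta/100$.

Next, expand $W_p\cdots W_1$, without conditioning on (2). Each choice of orders $k_1,\dots,k_p\ge1$ gives, up to sign, an average of chains with $k_1+\dots+k_p$ independent factors. Lemma 5.1 and Minkowski's inequality give
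$$\big(\mathbb E(b^\top W_p\cdots W_1y)^2\big)^{1/2}\le\sqrt{n\beta}\;\delta\Big(\sum_{k\ge1}\delta^k\Big)^p\le\frac{\epsilon\sqrt\beta}{100}.$$
By Markov's inequality, the root mean square of this term over the sampled vectors $g$ is at most $\epsilon\sqrt\beta/20$ with probability at least $0.96$.

The variable $(b^\top y)^2$ has mean $\beta$ and variance at most $2\beta^2$. So its sample average is within $\epsilon\beta/5$ of $\beta$ with probability at least $0.95$. By the triangle inequality, one copy errs by at most $\epsilon\beta/2$ with probability at least $0.9$. The median is then correct for all pairs with probability at least $1-1/n$.

*Cost.* There are $\tilde O(1)$ sketches, each of cost $\tilde O(nd)$, and $\tilde O(\epsilon^{-2})$ vectors. A product $Ly$ is a sum over the edges, so it takes one round or pass.

We evaluate (6) on a vector one permutation at a time, and $J!=n^{O(1)}$. We apply $M^\dagger$ by Richardson iteration, which needs $\tilde O(n)$ extra space. All $T_i$ and $I-Z_jL$ are contractions in $\|\cdot\|_L$. Rounding errors thus grow by at most a polynomial factor, and $O(\log n)$-bit numbers suffice. ∎

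If the query is known in advance, we can iterate from both ends.

**Corollary 5.4.** Let $p\ge1$ and $1/n\le\epsilon\le1/2$. For a pair $(s,t)$ given in advance, $\beta(s,t)$ can be estimated with relative error $\epsilon$, with probability at least $1-1/n$, in $p$ rounds or passes at cost $\tilde O(n(n/\epsilon^2)^{1/(2p)}+n/\epsilon^2)$.

*Proof.* Build the sketches of `Refine`$(2p-1,\epsilon)$. Run $p-1$ steps on $g$ with $Z_1,\dots,Z_{p-1}$ to get $y'$. In parallel, run $p-1$ steps on $b=b_{st}$ with $Z_{2p-1},\dots,Z_{p+1}$ to get $x'$. Round $p$ supplies $Lx'$ and $Ly'$. By (7) and the symmetry of the $Z_j$,
$$b^\top y_{2p-1}=b^\top y'+x'^\top(g-Ly')+(b-Lx')^\top Z_p(g-Ly').$$
The analysis of Theorem 5.3 now applies. ∎

## 6 Matching Lower Bounds

### 6.1 Hiding an Iterated Matrix Product

Let $p\le\log n$ and $\Lambda_1\le D\le n$, where $\Lambda_1$ is a sufficiently large fixed power of $\log n$. An *instance* consists of an index $i\in[D]$ and matrices $A_1,\dots,A_p\in\{\pm1\}^{D\times D}$, all uniform and independent. Put
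$$\hat A_j=A_j/\sqrt D,\qquad x_j=\hat A_j\cdots\hat A_1e_i .$$

**Lemma 6.1.** There is $K=O(\log^3n)$, with $K\ge1$, such that an instance is *typical* with probability at least $0.95$. Here typical means:

- $\|\hat A_l\cdots\hat A_j\|\le K$ for all $j\le l$;
- $0.9\le\|x_j\|\le1.1$ for all $j$;
- $\|x_p\|_\infty\le K/\sqrt D$.

The proof is in Appendix B.

Take $q$ independent instances. Let $\mathbf A_0$ be the list of their indices and $\mathbf A_j$ the list of their $j$-th matrices. Each list is given to one player, and a player may hold several lists. An *ordered protocol* is a deterministic blackboard protocol with $p$ rounds. Each player speaks once per round, and in round $j$ the holder of $\mathbf A_j$ speaks strictly before the holder of $\mathbf A_{j-1}$.

**Lemma 6.2.** Suppose an ordered protocol writes at most $qD^2/\Lambda_1$ bits. Then one of the $q$ instances has the following property. If $U\subseteq\mathbb R^D$ is a subspace of dimension at most $D/10^4$ determined by the transcript, and $P_U$ is the orthogonal projection onto it, then
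$$\Pr\big[\|P_Ux_p\|\ge1/2\big]\le1/5 .$$

*Proof.* Let $\mathcal F_j$ consist of the first $j$ rounds of the transcript together with $\mathbf A_0,\dots,\mathbf A_{j-1}$. The lists are independent, so $I(\mathbf A_j;\mathcal F_j)\le qD^2/\Lambda_1$. The instances are independent too, so one of them has $\sum_{j=1}^pI(A_j;\mathcal F_j)\le pD^2/\Lambda_1$. We work with this instance.

Let $\kappa_j$ be the relative entropy, in nats, of the law of $A_j$ given $\mathcal F_j$ with respect to the uniform law. Then $\sum_j\mathbb E\kappa_j\le pD^2/\Lambda_1$.

*Step 1: split each matrix.* View $A_j$ as a vector in $\mathbb R^{D^2}$, and consider its second-moment matrix given $\mathcal F_j$. Let $P_j$ project onto the eigenspaces with eigenvalue greater than $4$. Put $A_j'=P_jA_j$ and $A_j''=A_j-A_j'$. The conditional second-moment matrix of $A_j''$ is at most $4I$.

For a uniform sign vector $\xi$, a standard Gaussian vector $\omega$ and an orthogonal projection $P$,
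$$\mathbb E\,e^{\|P\xi\|^2/4}=\mathbb E\,e^{\langle P\omega,\xi\rangle/\sqrt2}\le\mathbb E\,e^{\|P\omega\|^2/4}=2^{\operatorname{rank}(P)/2}.$$
Let $t_j=\mathbb E[\|A_j'\|_F^2\mid\mathcal F_j]$, so that $\operatorname{rank}P_j\le t_j/4$. The variational inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^f$ gives $t_j/4\le\kappa_j+t_j/8$. Thus $t_j\le8\kappa_j$.

*Step 2: follow the parts $A_j''$.* Put $w_0=e_i$. Let $w_j=D^{-1/2}A_j''w_{j-1}$ if $\|w_{j-1}\|\le2$, and $w_j=0$ otherwise. Then $w_j$ is a function of $\mathbf A_j$ and $\mathcal F_j$. In particular, $w_{j-1}$ is determined by $\mathcal F_j$.

For a unit vector $u$ we have $u^\top A_j''w_{j-1}=\langle A_j'',uw_{j-1}^\top\rangle$. So Step 1 gives
$$\mathbb E[w_jw_j^\top\mid\mathcal F_j]\preceq\frac{16}D\,I. \tag{8}$$
This also holds for $j=0$.

*Step 3: bound the discarded parts.* Let $\eta_j=D^{-1/2}A_j'w_{j-1}$. Let $\mathcal F_j^-$ consist of $\mathcal F_{j-1}$ and the messages of round $j$, up to and including that of the holder of $\mathbf A_j$.

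Given any history of messages and revealed lists, the players' inputs are independent. The conditional law of one player's input changes only when that player speaks or reveals a list. Hence, given $\mathcal F_j^-$:

- $\mathbf A_j$ and $\mathbf A_{j-1}$ are independent;
- $\mathbf A_j$ has the same law as given $\mathcal F_j$, so $P_j$ and $t_j$ are already determined;
- $\mathbf A_{j-1}$ has the same law as given $\mathcal F_{j-1}$, so (8) still holds for $w_{j-1}$.

It follows that $\mathbb E[\|\eta_j\|^2\mid\mathcal F_j^-]\le16t_j/D^2$. Therefore $\sum_j\mathbb E\|\eta_j\|^2\le128p/\Lambda_1$. With probability at least $0.95$, we have $\sum_j\|\eta_j\|\le1/(20K)$.

*Step 4: compare $w_p$ with $x_p$.* Suppose that this event occurs and the instance is typical. As long as no truncation has occurred, $w_j=\hat A_jw_{j-1}-\eta_j$, and so
$$\|x_j-w_j\|=\Big\|\sum_{l\le j}\hat A_j\cdots\hat A_{l+1}\eta_l\Big\|\le\frac1{20}.$$
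This gives $\|w_j\|\le2$. By induction there is no truncation, and $\|x_p-w_p\|\le1/20$.

The subspace $U$ is determined by $\mathcal F_p$, so (8) gives $\mathbb E\|P_Uw_p\|^2\le16/10^4$. Thus $\|P_Uw_p\|\le0.4$ with probability at least $0.99$. The three failure probabilities sum to less than $1/5$. ∎

### 6.2 Encoding the Product in a Graph

An instance defines a *gadget* with layers $0,\dots,p$. Each layer is a clique on $2D$ nodes $a^+,a^-$, for $a\in[D]$. Take $a$ in layer $j$ and $a'$ in layer $j-1$.

- If $A_j(a,a')=1$, add the edges $a^+a'^+$ and $a^-a'^-$.
- Otherwise, add the edges $a^+a'^-$ and $a^-a'^+$.

The *terminals* of the gadget are the nodes $i^+$ and $i^-$ in layer $0$.

Take $q=\lfloor n/(8D(p+1))\rfloor$ gadgets, and join the terminal $i^-$ of each to the terminal $i^+$ of the next. Use the remaining nodes for two paths of at least $n/4$ nodes each, attached to the two free terminals. Every gadget then lies between two bridges, with at least $n/4$ nodes beyond each.

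An algorithm of cost $C$ on these graphs gives an ordered protocol with $O(p^2C)$ bits. In the streaming model, list the edges determined by $\mathbf A_p,\dots,\mathbf A_0$ in this order, and let $p+1$ players write down the memory states. In the distributed model, give the lists with odd $j$ to one machine and those with even $j$ to another. Their simultaneous messages can be ordered as required. In both models the fixed edges go to the holder of $\mathbf A_0$. By averaging, we fix the algorithm's coins so that it succeeds on a random input with probability at least $2/3$.

Call a vector on a gadget *odd* if it takes opposite values at each pair $a^+,a^-$. We identify it with its values at the plus nodes. On odd vectors, the gadget's Laplacian acts as a block tridiagonal matrix $S$, with diagonal blocks $c_jI$ and off-diagonal blocks $-A_j$ and $-A_j^\top$. Here $c_0=c_p=3D$, and $c_j=4D$ otherwise. By Gershgorin's theorem, $S\succeq2DI$.

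The unit current from $i^+$ to $i^-$ has the odd potential $S^{-1}e_i$. Write its last block as $\mu\zeta$, where
$$\mu=\frac{D^{p/2}}{c_0\cdots c_p},\qquad(16D)^{-(p+1)}\le\mu^2D\le(9D)^{-(p+1)}. \tag{9}$$

**Lemma 6.3.** A typical instance satisfies $\|\zeta-x_p\|\le D^{-1/2}$. For every instance, and all $a\ne a'$ in layer $p$,
$$\frac{n\mu^2}8(\zeta_a-\zeta_{a'})^2\le\beta(a^+,a'^+)\le\frac{n\mu^2}4(\zeta_a-\zeta_{a'})^2+\frac1{2D^2}. \tag{10}$$

*Proof.* Block elimination gives $\mu\zeta=Y_pA_p\cdots Y_1A_1Y_0e_i$, where
$$Y_p=I/c_p,\qquad Y_j=(c_jI-A_{j+1}^\top Y_{j+1}A_{j+1})^{-1}.$$
Each $Y_j$ is a diagonal block of the inverse of a principal submatrix of $S$, so $\|Y_j\|\le1/(2D)$. For a typical instance and $j<p$, the matrix $c_jY_j-I=Y_jA_{j+1}^\top Y_{j+1}A_{j+1}$ has norm at most $K^2/D$. Expanding the product in these differences gives
$$\|\zeta-x_p\|\le K\big((1+K^3/D)^{p+1}-1\big)\le D^{-1/2}.$$

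For (10), let $b=b_{a^+a'^+}$. The gadget's Laplacian preserves the space of vectors that sum to zero on every layer. On this space it is at least $2DI$, because of the cliques. So $b$ has a potential $x$ in this space with $\|x\|^2\le1/(2D^2)$.

The vector $b$ is the sum of an odd vector and $\frac12(e_{a^+}+e_{a^-}-e_{a'^+}-e_{a'^-})$. The latter is an eigenvector supported on layer $p$, since every node of layer $p-1$ has exactly one neighbor in each pair of layer $p$. Hence $x$ is odd on layer $0$. By reciprocity, $x_{i^\pm}=\pm\theta$ with $\theta=\mu(\zeta_a-\zeta_{a'})/2$.

Extend $x$ to $\mathcal G$ by the constants $\theta$ and $-\theta$ beyond the two bridges. Definition 2.1 now gives $n\theta^2/2\le\beta(a^+,a'^+)\le n\theta^2+1/(2D^2)$. ∎

**Theorem 6.4.** For $p\ge1$ and $1\le\alpha\le n^{1/(p+2)}$, building a factor-$\alpha$ index in $p$ rounds or passes costs $\tilde\Omega(n(n/\alpha)^{1/(p+1)})$. This holds even with two machines, and even if only adjacent pairs are queried.

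*Proof.* Let $D=\lfloor\frac1{16}(n/(3200\alpha))^{1/(p+1)}\rfloor$, and suppose first that $D\ge\Lambda_1$. Then $p\le\log n$ and $\alpha=O(D)$. Put $\tau=n\mu^2/(3200D)$. By (9), $\tau\ge\alpha/D^2$.

In layer $p$ of any one gadget, choose a maximal set of *centers* $a$ whose pairwise estimates $\beta'(a^+,a'^+)$ exceed $\tau$. Assign every other index to a center with estimate at most $\tau$. Let $U$ be the span of the indicator vectors of these clusters. If there are more than $D/10^4$ clusters, set $U=\{0\}$ instead.

Suppose that the estimates are correct and the instance is typical. This has probability at least $0.6$. By (10), any two centers satisfy $(\zeta_a-\zeta_{a'})^2\ge1/(1600\alpha D)$. Any $k\ge2$ real numbers with pairwise gaps at least $\theta$ have sum of squares $\Omega(k^3\theta^2)$. Since $\|\zeta\|\le2$, there are $O((\alpha D)^{1/3})\le D/10^4$ centers.

Again by (10), each coordinate of $\zeta$ is within $1/(20\sqrt D)$ of the coordinate of its center. So $x_p$ is within $0.1$ of $U$, and $\|P_Ux_p\|\ge0.8$. This argument applies to every gadget. By Lemma 6.2, the protocol must write more than $qD^2/\Lambda_1=\tilde\Omega(nD)$ bits.

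If $D<\Lambda_1$, it suffices to prove a bound of $\Omega(n)$. Place $\lfloor n/5\rfloor$ edges $u_kv_k$ in a chain between two paths of at least $n/4$ nodes. The chain enters the $k$-th edge at $u_k$, and leaves from $u_k$ or $v_k$ according to a random bit. A bridge with $k'$ nodes on one side has BD $k'(n-k')/n$. So $\beta(u_k,v_k)$ is below $1$ in the first case and at least $3n/16$ in the second. A correct index reveals all the bits. ∎

Together, Theorems 5.3 and 6.4 show that a constant-factor index at cost $n\log^{O(1)}n$ takes $\Theta(\log n/\log\log n)$ rounds or passes.

### 6.3 Small Relative Error

For small $\epsilon$, we read the last layer against a reference potential. This makes the measured signal linear in $\zeta$.

**Theorem 6.5.** For $p\ge2$ and $n^{-1/(2p)}\le\epsilon\le1/2$, building an $\epsilon$-index in $p$ rounds or passes costs $\tilde\Omega(n(n/\epsilon^2)^{1/(p+1)})$. This matches Theorem 5.3.

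*Proof.* The bounds match because $\epsilon^{-2}\le(n/\epsilon^2)^{1/(p+1)}$ in this range. We may assume that $1/\epsilon$ exceeds a large fixed power of $\log n$, since otherwise Theorem 6.4 with $\alpha=3$ suffices.

*The modified gadget.* Add two nodes $o^+,o^-$, each adjacent to all of layer $p$. This changes $c_p$ to $3D+2$. Both (9) and the first claim of Lemma 6.3 remain valid, with the same proof.

Let $D$ be the largest integer with $\mu\sqrt{Dn}\ge\epsilon\log^4n$. By (9),
$$D=\Theta\big((n/(\epsilon^2\log^8n))^{1/(p+1)}\big).$$
Our assumptions on $\epsilon$ give $p\le\log n$, $D\ge\Lambda_1$ and $9D\le n^{1/p}\le\sqrt n$. Increasing $D$ by one changes $\mu\sqrt D$ by a factor of at most two. Hence $\mu\sqrt{Dn}=\Theta(\epsilon\log^4n)$.

Also add a *ladder*. It consists of two paths of equal length, from $i^+$ to $o^+$ and from $i^-$ to $o^-$, with corresponding inner nodes joined by edges. Its edges belong to the holder of $\mathbf A_0$.

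Let $z$ be the odd potential of the unit current from $i^+$ to $i^-$. Walk along the ladder from $o^+$ to $i^+$. The first step multiplies $z$ by $2D+1$. Every later step multiplies it by a factor in $[3,4]$, since inner nodes satisfy $4z_k=z_{k-1}+z_{k+1}$. These factors do not depend on the instance. We can therefore fix a length $O(\log n)$ for which $z_i/z_o\in[\sqrt n,4\sqrt n]$. The gadgets still use at most $3n/8$ nodes.

We have $1/(3D)\le(S^{-1})_{ii}\le1/(2D)$, and the ladder draws current at most $z_i$. So on the layers, $z$ equals $S^{-1}e_i$ times a factor in $[1/2,1]$. For a typical instance, the last block $z^{(p)}$ and its entries $z_a$ thus satisfy
$$z_o=\Theta\Big(\frac1{D\sqrt n}\Big),\qquad\|z^{(p)}\|=\Theta\big(\epsilon\sqrt D\,z_o\log^4n\big),\qquad|z_a|\le O(K\epsilon\log^4n)\,z_o\le z_o. \tag{11}$$

*The queried distances are small.* Fix $a$ in layer $p$. Let $x$ be the potential of a unit current between one of $a^\pm$ and one of $o^\pm$, normalized to have mean zero on the layers. The two nodes have at least $D$ common neighbors, so $\|x\|_L^2\le2/D$.

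The graph on the layers has algebraic connectivity $\Omega(D/p^2)$. Indeed, its Laplacian is at least $2DI$ on vectors that sum to zero on every layer. On vectors that are constant on every layer, it acts as $D$ times the Laplacian of a path. The other $O(\log n)$ nodes of the gadget have $|x_v|\le2/D$ by the maximum principle. So the sum of $x_v^2$ over the gadget is $O(D^{-2}\log^2n)$.

The potential of each terminal is an average over at least $D$ neighbors in the gadget. Hence $x_{i^\pm}^2=O(D^{-3}\log^2n)$. By reciprocity, $|x_{i^+}-x_{i^-}|\le|z_a|+z_o\le2z_o$. Taking $c=x_{i^+}$ in Definition 2.1 shows that all four distances $\beta(a^\pm,o^\pm)$ are $O(D^{-2}\log^3n)$.

*These distances reveal $z_a$.* By polarization,
$$\chi_a:=\langle L^\dagger b_{a^+a^-},L^\dagger b_{o^+o^-}\rangle=\tfrac12\big(\beta(a^+,o^-)+\beta(a^-,o^+)-\beta(a^+,o^+)-\beta(a^-,o^-)\big).$$
So a correct index gives $\chi_a$ with error $O(\epsilon D^{-2}\log^3n)$.

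Let $x^a$ and $x^o$ be the odd potentials of $b_{a^+a^-}$ and $b_{o^+o^-}$. By reciprocity, they equal $\pm z_a$ and $\pm z_o$, respectively, at the terminals and beyond the bridges. Suppose that $n_1$ and $n_2$ nodes lie beyond the two bridges. Centering both vectors gives
$$\chi_a=Nz_oz_a+\sum_{v\in\text{gadget}}x^a_vx^o_v,\qquad N=n_1+n_2-\frac{(n_1-n_2)^2}n\ge\frac n4 .$$

We bound the sum in two parts.

- On the ladder, including $o^\pm$, we have $|x^a_v|\le|z_a|\le z_o$ and $|x^o_v|\le1/D$.
- On the layers, $x^o$ is the multiple of $S^{-1}e_i$ whose $i$-th entry is $z_o$, so it has norm $O(z_o)$. There $x^a=S^{-1}(e_a-\theta e_i)$ with $|\theta|\le|z_a|$, so it has norm $O(1/D)$.

The sum is therefore $O(z_oD^{-1}\log n)=O(\epsilon D^{-2}\log n)$.

Thus the index determines a vector within $O(\epsilon D^{-3/2}\log^3n)$ of $Nz_oz^{(p)}$. By (11), the latter has norm $\Omega(\epsilon D^{-3/2}\log^4n)$, and it is a multiple of $\zeta$. The line $U$ spanned by the computed vector satisfies $\|P_Ux_p\|\ge0.8$. For every gadget, this happens with probability at least $0.6$. Lemma 6.2 now gives cost $\tilde\Omega(nD)$. ∎

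## 7 Related Work

The local algorithms of [1] were followed by random walk estimators with relative error [6], and by an exact index built from small separators [7]. Black et al. [5] relate BD to electrical flows and cuts, and give the formula for bridges used in Section 6.2. These works do not study communication rounds or passes. For resistance distance at constant accuracy, one pass and $\tilde O(n)$ memory suffice [9, 10].

Section 4 builds on sketches for individual quadratic forms [12, 13, 14] and on expander decomposition [15]. The bias caused by inverting a sketch is well known [18]. Neumann series with independent factors are used in [19], and averaging over orderings is the U-statistic construction of Hoeffding [20]. The new step in our upper bound is the contraction of $Q_v$, which lets the gains of successive rounds multiply on any graph.

Our speaking order comes from pointer chasing [21], and the encoding of signs by node pairs is the usual 2-lift [24]. Lower bounds of the form $n^{1+\Omega(1/p)}$ are known for reachability, shortest paths and matching [22], and for minimum spanning trees in dynamic streams [23]. In Lemma 6.2 the pointer is a dense vector, and we track its conditional second moment. This is what yields the exact exponent.

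## 8 Conclusion

On simple unweighted graphs, a constant-accuracy BD index costs $n^{1+1/(p+1)}$ bits in $p$ rounds or passes, up to polylogarithmic factors. For $p\ge2$, we also found the optimal dependence on the error down to $\epsilon=n^{-1/(2p)}$. The algorithm runs in polynomial time, but we have not optimized or implemented it.

Our results leave three cases undetermined for $p\ge2$: the exact cost of one prescribed pair, the cost for smaller $\epsilon$, and streams with deletions.

## A Proof of Lemma 4.1

(a) Let $\phi=1/(8\log n)$ and $\gamma=\phi^2/4$. Repeat the following two steps as long as one applies.

1. Delete a node of degree less than $d$.
2. In a component where a spectral sweep finds a cut of conductance at most $\phi$, delete the cut edges.

Step 1 removes fewer than $nd$ edges in total. In step 2, charge the deleted edges to the edge endpoints on the side of smaller volume. Each endpoint is charged at most $2\log n$ times, and at most $\phi$ each time. So step 2 removes at most half of the $4nd$ edges.

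A nonempty component remains. By Cheeger's inequality, its normalized spectral gap is at least $\gamma$. Together with the degree bound, this gives (1). The sweep needs only a factor-two approximation of the gap. Power iteration on the lazy walk, started from each basis vector with the stationary component removed, provides one in polynomial time and $\tilde O(nd)$ space.

(b) Make a left and a right copy of each node. Represent an edge $uv$ with $u<v$ by an edge from the left copy of $u$ to the right copy of $v$. Repeatedly remove cycles of length at most $\ell=2\lceil\log(2n)\rceil+2$. These give closed trails of even length.

A graph on at most $2n$ nodes with minimum degree at least three contains such a cycle. Hence the remaining edges can be oriented with out-degree at most two. At each copy, pair the incoming edges into paths of length two, leaving at most one single edge. Each copy is an end of at most three of these paths, so each node is an end of at most six. ∎

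## B Proof of Lemma 6.1

The sequence $\|x_j\|^2$ is a martingale that starts at $1$. The conditional variance of its $j$-th step is at most $2\|x_{j-1}\|^4/D$. So $\mathbb E\|x_p\|^4\le(1+2/D)^p$. By Doob's inequality, the second property holds with probability $1-O(p/D)$. Given $x_{p-1}$, the third follows from Hoeffding's inequality and a union bound.

For the first property, we use the following inequality [17, Section 5]. For independent positive semidefinite $D\times D$ matrices $N_a$,
$$\Big(\mathbb E\big\|\textstyle\sum_aN_a\big\|\Big)^{1/2}\le\big\|\textstyle\sum_a\mathbb EN_a\big\|^{1/2}+O(\sqrt{\log D})\big(\mathbb E\max_a\|N_a\|\big)^{1/2}.$$
Fix a matrix $B$, and take $N_a=B^\top\xi_a\xi_a^\top B/D$, where the $\xi_a$ are the rows of a uniform sign matrix $A$. The subgaussian maximal inequality, applied to each column of $B$, gives $\mathbb E\max_a\|N_a\|=O(\log D)\|B\|_F^2/D$. Therefore
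$$\big(\mathbb E\|\hat AB\|^2\big)^{1/2}\le\|B\|+O(\log D)\,\|B\|_F/\sqrt D .$$

Every product $B=\hat A_l\cdots\hat A_j$ has $\mathbb E\|B\|_F^2=D$. Induction and Minkowski's inequality give $(\mathbb E\|B\|^2)^{1/2}=O(p\log D)$. Markov's inequality and a union bound over at most $p^2$ products allow $K=O(p^2\log n)=O(\log^3n)$. ∎

## References

[1] C. Liu, A. N. Zehmakan, Z. Zhang. Fast query of biharmonic distance in networks. KDD 2024.

[2] Y. Lipman, R. Rustamov, T. Funkhouser. Biharmonic distance. ACM Trans. Graph., 2010.

[3] Y. Yi, L. Shan, H. Li, Z. Zhang. Biharmonic distance related centrality for edges in weighted networks. IJCAI 2018.

[4] Y. Yi et al. Biharmonic distance-based performance metric for second-order noisy consensus networks. IEEE Trans. Inf. Theory, 2022.

[5] M. Black, L. Lin, W.-K. Wong, A. Nayyeri. Biharmonic distance of graphs and its higher-order variants. ICML 2024.

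[6] D. Zheng, Z. Zhang. Efficient evaluation of biharmonic distance on graphs via probe-driven random walks. arXiv:2512.05460.

[7] Y. Pan, M. Liao, R.-H. Li. BD-Index: Scalable biharmonic distance queries on large graphs via divide-and-conquer indexing. arXiv:2512.02929.

[8] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.

[9] J. Kelner, A. Levin. Spectral sparsification in the semi-streaming setting. Theory Comput. Syst., 2013.

[10] M. Ding et al. Space complexity of minimum cut problems in single-pass streams. arXiv:2412.01143.

[11] S. C. Liu, Z. Song, H. Zhang, L. Zhang, T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. ICALP 2023.

[12] A. Andoni et al. On sketching quadratic forms. ITCS 2016.

[13] A. Jambulapati, A. Sidford. Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. SODA 2018.

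[14] T. Chu et al. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS 2018.

[15] R. Kannan, S. Vempala, A. Vetta. On clusterings: Good, bad and spectral. J. ACM, 2004.

[16] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[17] J. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711.

[18] M. Dereziński, M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS 2019.

[19] N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. JMLR, 2017.

[20] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

[21] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

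[22] V. Guruswami, K. Onak. Superlinear lower bounds for multipass graph processing. CCC 2013.

[23] S. Assadi, G. Kol, Z. Zhang. Optimal multi-pass lower bounds for MST in dynamic streams. arXiv:2312.04674.

[24] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica, 2006.
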